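# A Short Proof of Arbitrary-Decay-Rate Queue Length Tails in Joint Channel and Buffer Aware Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract**—The queue length violation probability measures how reliably a wireless link keeps its backlog small. Li, Chen, and Letaief studied constant arrivals over an i.i.d. Rayleigh block fading channel known to the transmitter. Their main theorem states that a threshold policy with finite average power can make the exponent of this probability grow, along integer queue lengths, like a tower of exponentials of any fixed height. In this paper, we give a short proof for the same policy and the same parameter sequences. The inequality $k+1\le e^k$ bounds the power spent in each nonempty queue state by a constant times the probability of the state below it, and these probabilities sum to one. The proof yields explicit constants and covers every bounded density of the channel power gain, so Nakagami-$m$ fading needs no separate analysis. We also add a converse for policies in steady state: for $m<1$, the tail decays at most doubly exponentially under finite average power.

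## I. Introduction

Low-latency wireless services need long queues to be extremely rare. Over a fading channel this requirement competes with the power budget, because transmitting during a deep fade is expensive. It is therefore natural to ask how fast the queue length tail can decay when the average power is finite.

Cross-layer scheduling handles this conflict by choosing the rate from both the buffer state and the channel state. The tradeoff between average power and average delay was studied by Berry and Gallager [1]. Berry [2] showed that its small-delay regime depends on the fading distribution near zero. For the tail of the queue, the standard tool is the effective capacity of Wu and Negi [3], which describes exponents that are linear in the queue length.

Li, Chen, and Letaief [4] showed that much faster decay is possible. Their main result, [4, Theorem 2], gives iterated-exponential exponents in Rayleigh fading. Its proof bounds the exponential integral by a tabulated inequality, derives a ratio-test criterion for finite power, simplifies that criterion, and evaluates the resulting limit. A further comparison of densities and thresholds extends the result to Nakagami-$m$ fading [4, Theorem 3]. Later work includes a journal paper on delay-constrained capacity and violation probability [5] and approximation methods for buffer-aware queues [6]. The argument in [4] is the only earlier proof of the theorem that we have seen; the text of [5] was not available to us.

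In this paper, we prove the theorem by a direct estimate. Let $p_k$ be the probability of staying silent at queue length $k$, and let $\pi_k$ be the stationary probability of that length. Up to a constant, the mean power in state $k$ is at most $\ln(1/p_k)$. For the sequences of [4],
$$
\pi_{k+1}\le 2p_k\pi_k
\qquad\text{and}\qquad
\ln\frac1{p_{k+1}}\le\frac1{p_k}.
$$
Multiplying these inequalities cancels $p_k$, and summing over $k$ bounds the average power. The policy, its balance equations, and the comparison of the tail with products of the $p_k$ are taken from [4]. Our contribution is the power estimate, which replaces the special-function bound, the convergence criterion, and the limit evaluation.

The same estimate applies to every bounded gain density, which also removes the Nakagami-$m$ comparison argument. A short converse, not used in the main proof, then settles the case $m<1$ left undecided in [4].

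We write $\mathbb E\{\cdot\}$ for expectation and $\mathbb I\{\cdot\}$ for an indicator. The iterated exponentials are $\tau_0(x)=x$ and $\tau_{j+1}(x)=e^{\tau_j(x)}=\tau_j(e^x)$. Each $\tau_j$ is increasing, and $\tau_j(x)\ge x$.

## II. System Model

We use the single-link model of [4] with its normalization: one nat arrives per slot, and the product of slot length and bandwidth is one.

### A. Physical Layer

The channel power gains $H[n]$ are i.i.d., with density $g$ and distribution function $F$. Both ends of the link know the current gain. With noise power $\sigma^2$, sending $s[n]$ nats in slot $n$ requires the power
$$
P[n]=\frac{\sigma^2\,(e^{s[n]}-1)}{H[n]}. \tag{1}
$$

### B. Network Layer

The buffer is infinite, and $q[n]$ is its content at the start of slot $n$. A policy chooses $s[n]\in[0,q[n]+1]$ from $q[n]$ and $H[n]$, possibly at random. Thus
$$
q[n+1]=q[n]+1-s[n]. \tag{2}
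$$
We consider policies in steady state: the law of $q[n]$ does not depend on $n$, and $q[n]$ is independent of the fresh gain $H[n]$. The average power and the violation probability are
$$
P_{\rm avg}=\mathbb E\{P[n]\},\qquad \varepsilon(x)=\Pr\{q[n]>x\}. \tag{3}
$$
For the policies constructed below, the ergodic theorem for Markov chains shows that $\varepsilon(x)$ equals the time average used in [4].

## III. Tail Distribution Analysis of the Queue Length

In this section, we treat the three scenarios of [4] in turn and then apply the results to Nakagami-$m$ fading.

**Definition 1.** A policy *attains level $j$* if $P_{\rm avg}<\infty$ and
$$
\lim_{q\to\infty}\frac{-\ln\varepsilon(q)}{\tau_j(q)}=V_j\in(0,\infty), \tag{4}
$$
where $q$ runs through the integers. A channel belongs to

- *Scenario 1* if some policy with $P_{\rm avg}<\infty$ has $\varepsilon(x)=0$ for all $x>1$;
- *Scenario 2* if some policy attains level $0$;
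- *Scenario 3* (arbitrary decay rate) if, for each $j\ge0$, some policy attains level $j$.

A channel may belong to several scenarios. Integer queue thresholds are also used in [4, Theorem 2]. The definition in [4] allows $V_j=0$; we require $V_j>0$, which is stronger.

### A. Non-Length-Violation Scenario

The first scenario follows from classical channel inversion [7].

**Lemma 1.** If $\mathbb E\{1/H[n]\}<\infty$, the channel belongs to Scenario 1.

*Proof:* Start with an empty buffer and take $s[n]=1$. The buffer stays empty, and $P_{\rm avg}=(e-1)\sigma^2\,\mathbb E\{1/H[n]\}$. ∎

### B. Linear-Decay-Rate and Arbitrary-Decay-Rate Exponents

We now recall the threshold policy of [4]. Choose $p_k\in(0,1]$ for $k\ge0$, with $p_k\le1/e$ for $k\ge1$. Choose $t_k>0$ with $F(t_k)=p_k$, taking $t_k=\infty$ if $p_k=1$. When $q[n]=k$, send
$$
s[n]=\begin{cases}0, & H[n]<t_k,\\ \min\{k+1,2\}, & H[n]\ge t_k.\end{cases} \tag{5}
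$$
The queue moves from $k$ to $k+1$ with probability $p_k$, and otherwise to $\max\{k-1,0\}$. This is an irreducible birth–death chain with balance equations
$$
(1-p_{k+1})\,\pi_{k+1}=p_k\pi_k,\qquad k\ge0. \tag{6}
$$
For $k\ge1$ they give $\pi_{k+1}/\pi_k\le1/(e-1)<1$. Their positive solution can therefore be normalized, and it is the stationary distribution.

**Lemma 2.** Every channel with a gain density belongs to Scenario 2.

*Proof:* Take $p_k=1/e$ and $t_k=t_0$ for all $k$. By (6), $\varepsilon(q)=(e-1)^{-(q+1)}$. By (1), the power never exceeds $(e^2-1)\sigma^2/t_0$. ∎

The next theorem is the main result. Its hypothesis holds whenever $g\le K$. In particular, it holds for Rayleigh fading with mean gain $\Omega$ and $K=1/\Omega$, so the theorem contains both assertions of [4, Theorem 2].

**Theorem 1.** Suppose that $F(x)\le Kx$ for all $x>0$. Fix $j\ge0$ and use policy (5) with $p_k=e^{-\tau_j(k)}$. Then
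$$
P_{\rm avg}\le(e^2-1)K\sigma^2\,\big(\tau_j(0)+2\big). \tag{7}
$$
For every integer $q\ge0$,
$$
\pi_0S(q)\le\varepsilon(q)\le3\pi_0S(q),
\qquad\text{where } S(q)=\sum_{k=q+1}^{\infty}\prod_{i=0}^{k-1}p_i. \tag{8}
$$
If $j\ge1$, the policy attains level $j$, with $V_1=e/(e-1)$ and $V_j=1$ for $j\ge2$. The channel belongs to Scenario 3.

*Proof:* Note that $p_k\le e^{-k}$, so the policy is of the form described above.

*Power.* Since $1/x\le K/F(x)$ for $x\ge t_k$,
$$
\int_{t_k}^\infty\frac{g(x)}{x}\,dx\le K\int_{t_k}^\infty\frac{g(x)}{F(x)}\,dx=K\ln\frac1{p_k}. \tag{9}
$$
Since $k+1\le e^k$,
$$
\ln\frac1{p_{k+1}}=\tau_j(k+1)\le\tau_j(e^k)=\frac1{p_k}. \tag{10}
$$
Eq. (6) gives $\pi_{k+1}\le2p_k\pi_k$, and hence $\pi_{k+1}\ln(1/p_{k+1})\le2\pi_k$. At most two nats are sent per slot, so
$$
\frac{P_{\rm avg}}{(e^2-1)K\sigma^2}\le\sum_{k\ge0}\pi_k\ln\frac1{p_k}\le\ln\frac1{p_0}+2\sum_{k\ge0}\pi_k=\ln\frac1{p_0}+2. \tag{11}
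$$
This is (7).

*Tail.* By (6),
$$
\pi_k=\frac{\pi_0\,p_0\cdots p_{k-1}}{(1-p_1)\cdots(1-p_k)}.
$$
The denominator is at most $1$ and at least $1-\sum_{i\ge1}e^{-i}>1/3$. Summing over $k>q$ gives (8). Successive terms of $S(q)$ have ratio at most $1/e$, so
$$
p_0\cdots p_q\le S(q)\le2\,p_0\cdots p_q. \tag{12}
$$
Taking logarithms in (8) and (12), we obtain
$$
-\ln\varepsilon(q)=\sum_{i=0}^q\tau_j(i)+O(1). \tag{13}
$$

*The constants $V_j$.* For $j=1$, the sum is geometric and $V_1=e/(e-1)$. For $j\ge2$, its last term dominates. Indeed, the exponential does not shrink distances on $[0,\infty)$, so for $q\ge1$,
$$
\ln\frac{\tau_j(q)}{\tau_j(q-1)}=\tau_{j-1}(q)-\tau_{j-1}(q-1)\ge e^q-e^{q-1}\ge q.
$$
The earlier terms thus total at most $qe^{-q}\tau_j(q)$, and $V_j=1$. Level $0$ is supplied by Lemma 2. ∎

**Remark 1.** The proof in [4] uses the assertion that $\ln p_{k+1}/\ln p_k$ has a finite limit [4, Eq. (29)]. This fails for $j\ge2$; for $j=2$ the ratio is $\exp((e-1)e^k)$. The conclusion drawn there is nevertheless true, and (10) handles every $j$ without that assertion.

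Choosing equality in (10) gives one policy that outperforms all fixed levels.

**Corollary 1.** Suppose that $F(x)\le Kx$ for all $x>0$. Policy (5) with $p_0=1$ and $p_{k+1}=e^{-1/p_k}$ satisfies
$$
P_{\rm avg}\le2(e^2-1)K\sigma^2,\qquad \varepsilon(q)\le\frac{6}{\tau_q(1)}\quad(q=0,1,\dots).
$$

*Proof:* By induction, $1/p_k=\tau_k(1)\ge e^k$. The derivations of (8), (11), and (12) used only $p_k\le e^{-k}$ and $\ln(1/p_{k+1})\le1/p_k$. They give the power bound and $\varepsilon(q)\le6p_q$. ∎

We next turn to Nakagami-$m$ fading, whose gain density is
$$
g(x)=\Big(\frac m\Omega\Big)^m\frac{x^{m-1}}{\Gamma(m)}\,e^{-mx/\Omega},\qquad x>0,\quad m\ge\tfrac12. \tag{14}
$$

**Theorem 2.** The Nakagami-$m$ channel belongs to

- Scenario 1 if $m>1$;
- Scenario 3 if $m\ge1$;
- Scenario 2 for every $m\ge1/2$.

*Proof:* For $m>1$, we have $\mathbb E\{1/H[n]\}=m/((m-1)\Omega)$, and Lemma 1 applies. For $m\ge1$, the density is bounded, and Theorem 1 applies. Lemma 2 applies for every $m$. ∎

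This contains [4, Theorem 3], where Scenario 1 was obtained for $m\ge2$.

### C. Limits on the Decay Rate

The proofs of the results of [4] stated above are now complete. We add a converse showing that the ranges in Theorem 2 are exact. It also shows that "arbitrary decay rate" in Rayleigh fading cannot be extended to every prescribed function. Its first assertion parallels the known fact that a hard deadline costs infinite expected energy in Rayleigh fading with causal channel knowledge; see, e.g., [8].

**Theorem 3.** Consider Nakagami-$m$ fading with $m\le1$ and any policy in steady state with $P_{\rm avg}<\infty$. Then $\varepsilon(x)>0$ for all $x$. Moreover, there is a constant $C$, depending on the channel and the policy, such that for all integers $q\ge0$,
$$
-\ln\varepsilon(q)\le\begin{cases}C\,(1-m)^{-2q}, & m<1,\\ \tau_{2q}(C), & m=1.\end{cases} \tag{15}
$$
Hence Scenario 1 holds exactly when $m>1$, and Scenario 3 holds exactly when $m\ge1$.

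*Proof:* Suppose that $q[n]>x$. Either $s[n]\ge1/2$, in which case $P[n]\ge\sigma^2/(2H[n])$, or $q[n+1]>x+1/2$. Therefore, for real $x$ and $t>0$,
$$
\mathbb I\{q[n]>x\}\,\frac{\mathbb I\{H[n]\ge t\}}{H[n]}\le\frac{2P[n]}{\sigma^2}+\frac{\mathbb I\{q[n+1]>x+\frac12\}}{t}.
$$
Let $G(t)=\int_t^\infty g(y)\,dy/y$. Taking expectations and using independence and stationarity gives
$$
\varepsilon(x)\,G(t)\le\frac{2P_{\rm avg}}{\sigma^2}+\frac{\varepsilon(x+\frac12)}{t}. \tag{16}
$$
On $(0,2]$, the density is at least a positive multiple of $y^{m-1}$. Integrate over $[t,2t]$ if $m<1$, and over $[t,1]$ if $m=1$. This gives a constant $c>0$ such that, for $0<t\le1$,
$$
G(t)\ge\begin{cases}c\,t^{m-1}, & m<1,\\ c\ln(1/t), & m=1.\end{cases} \tag{17}
$$
In particular, $G(t)\to\infty$ as $t\to0$. By (16), $\varepsilon(x)>0$ then forces $\varepsilon(x+\frac12)>0$. Since $\varepsilon(x)=1$ for $x<0$, the tail is positive everywhere.

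Put $L(x)=-\ln\varepsilon(x)\ge0$ and $D=1+2P_{\rm avg}/\sigma^2$. Choosing $t=\varepsilon(x+\frac12)$ in (16) yields
$$
G\big(\varepsilon(x+\tfrac12)\big)\le De^{L(x)}. \tag{18}
$$
If $m<1$, then (17) and (18) give $(1-m)L(x+\frac12)\le L(x)+b$ for a constant $b\ge0$. Equivalently,
$$
L(x+\tfrac12)+\frac bm\le\frac1{1-m}\Big(L(x)+\frac bm\Big).
$$
If $m=1$, they give $L(x+\frac12)\le(D/c)e^{L(x)}$. Choosing $b\ge0$ with $e^b\ge D/c+b$, we obtain
$$
L(x+\tfrac12)+b\le e^{L(x)+b}.
$$
In each case, $2q$ iterations from $x=0$ prove (15).

Positivity of the tail excludes Scenario 1. For $m<1$, the bound (15) is $o(\tau_2(q))$, which excludes level $2$ and hence Scenario 3. Theorem 2 covers the remaining values of $m$. ∎

## IV. Numerical Illustration

In this section, we evaluate the bounds for Rayleigh fading with $\Omega=\sigma^2=1$. The entries come from (7), (13), and Corollary 1; they are not simulation results.

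| Sequence | Upper bound on $P_{\rm avg}$ | Exponent $-\ln\varepsilon(q)$ |
|---|---|---|
| $p_k=e^{-k}$ | $12.8$ | $\sim q^2/2$ |
| $p_k=e^{-e^k}$ | $19.2$ | $\sim e^{q+1}/(e-1)$ |
| $p_k=e^{-e^{e^k}}$ | $30.2$ | $\sim e^{e^q}$ |
| $p_0=1,\ p_{k+1}=e^{-1/p_k}$ | $12.8$ | $\ge\tau_{q-1}(1)-\ln6$ for $q\ge1$ |

The power bound grows across the first three rows only because of the term $\ln(1/p_0)$ contributed by the empty queue. The last row avoids this term and has the fastest decay.

## V. Conclusion

In this paper, we gave a short proof of the arbitrary-decay-rate theorem of Li, Chen, and Letaief. Finite average power follows from one integral, the balance equations, and $k+1\le e^k$. The proof requires only $F(x)\le Kx$, so it treats Rayleigh fading and Nakagami-$m$ fading with $m\ge1$ together. For policies in steady state, a converse shows that this range of $m$ is exact. All results assume constant arrivals and i.i.d. gains. Random arrivals and correlated fading are natural directions for further work.
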